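\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bQ}{\mathbf Q}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mul}{mul}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE\bf On Dissipative Hamiltonian Forms of Infinite-Dimensional Differential-Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
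\maketitle

\begin{abstract}
This paper studies differential-algebraic equations (DAEs) $\frac{d}{dt}Ex=Ax$ on a separable Hilbert space, with $E\geq0$ bounded and $A$ closed and densely defined. Recent wellposedness results require $A$ to be dissipative only on the vectors that satisfy the algebraic constraints. We ask when such a system is a dissipative Hamiltonian system written in unsuitable coordinates. We show that, after one decoupled algebraic equation is appended, a dissipative Hamiltonian form with the same energy exists if and only if $A$ and $A^*$ each satisfy a scalar residual estimate and their kernels in $\ker E$ have equal dimension. Neither regularity of the pencil nor closed range of $E$ is assumed. The proof uses a version of Finsler's lemma with an optimal bound on the multiplier. The appended equation can be omitted if the system is $E$-radial, if $A$ is bounded and the pencil is invertible somewhere in the open right half-plane, or if $\ker E$ is finite-dimensional. Whether it can always be omitted is left open. For a class of coupled systems with exponentially stable reduced dynamics, a dissipative Hamiltonian form with some energy exists exactly when the operator reconstructing the algebraic variable is an admissible observation operator.
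\end{abstract}

\section{Introduction}

Models of incompressible flow, poroelastic media and electrical networks combine evolution equations with algebraic constraints. Their analysis usually starts from an energy balance; see \cite{MZ,MMW} for many examples. We consider such differential-algebraic equations (DAEs) in the form
\begin{equation}\label{dae}
\frac{d}{dt}Ex(t)=Ax(t),\qquad t\geq0.
\end{equation}
Throughout, $\cX$ is a complex separable Hilbert space, $E\in\cL(\cX)$ is self-adjoint and nonnegative, and $A:D(A)\subset\cX\to\cX$ is closed and densely defined. The energy is $\langle Ex,x\rangle$. Let $P_1$ and $P_2$ be the orthogonal projections onto $\cX_1:=\overline{\ran E}$ and $\cX_2:=\ker E$. Classical solutions take values in the constrained domain
\[
D:=\{x\in D(A):P_2Ax=0\}.
\]

Mehrmann and Zwart \cite{MZ} developed a solution theory for regular dissipative Hamiltonian DAEs, in which $A=BQ$ with $B$ dissipative on its whole domain. Mehl, Mehrmann and Wojtylak \cite{MMW} studied singular pencils with this structure. Alalabi, Bociu, Jacob and Morris \cite[Theorem 3]{ABJM} showed that less is needed to obtain a contraction semigroup. If $\ran E$ is closed, it suffices that $A|_D$ be dissipative, that $\cX_2\cap D=\{0\}$, and that $\ran E\subseteq\ran(E-A)$. (Their system carries an isomorphism $Q$, and multiplication by $Q^*$ brings it to the form \eqref{dae}.)

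Dissipativity on $D$ survives every bounded invertible change of the algebraic variables, whereas dissipativity on $D(A)$ does not. The weaker hypothesis might therefore describe the same systems in other coordinates. This raises the question of the present paper: \emph{when can dissipativity on the constrained domain be turned into a dissipative Hamiltonian form on the whole space?}

For matrices, the passage from an inequality on a subspace to one on the whole space is the subject of Finsler's lemma \cite{Finsler}; see \cite[Section 2.6]{CF} for non-strict versions. Gernandt and Haller \cite{GH} represented stable descriptor systems as port-Hamiltonian systems on a subspace. Cherifi, Gernandt and Hinsen \cite{CGH} examined the gap between Kalman--Yakubovich--Popov inequalities on the system space and on the whole space, as well as the invertibility of their solutions. In infinite dimensions, Mehrmann and Reis \cite{MR} obtained dissipative Hamiltonian factorizations of explicit evolution equations from a Lyapunov inequality. We know of no corresponding criterion for infinite-dimensional DAEs.

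Our answer is stated in terms of the \emph{residual estimate}
\begin{equation}\label{res}
\Re\langle Ax,x\rangle\leq\kappa\,\|x\|\,\|P_2Ax\|,\qquad x\in D(A).
\end{equation}
It is a quantitative form of dissipativity on $D$, in which energy production is bounded linearly by the violation of the constraints. Append to \eqref{dae} the equation $0=w''$ in $L^2(\mathbb R)$, whose only solution is $w=0$. Theorem~\ref{main} states that the resulting system has a dissipative Hamiltonian form with the same energy if and only if both $A$ and $A^*$ satisfy a residual estimate and
\[
\dim(\cX_2\cap\ker A)=\dim(\cX_2\cap\ker A^*).
\]
The theorem covers irregular pencils and does not require $\ran E$ to be closed.

We also locate the boundary between the theories of \cite{MZ} and \cite{ABJM}. Dissipativity on $D$ alone gives a dissipative Hamiltonian form, with nothing appended, in two cases: when $A$ is $E$-radial, and when $A$ is bounded and $sE-A$ is invertible for some $s\in\mathbb C_+$. Outside these cases it may not. We give a regular system with unbounded $A$ and an irregular system with bounded $A$ that satisfy the hypotheses of \cite[Theorem 3]{ABJM} and have no dissipative Hamiltonian form for any energy. We do not know whether the appended equation in Theorem~\ref{main} can always be omitted.

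Section~\ref{sec-mult} proves that \eqref{res} is equivalent to the existence of a bounded multiplier. Section~\ref{sec-main} contains the main theorem and the cases in which no equation need be appended. Section~\ref{sec-coupled} treats coupled systems and gives the examples.

\medskip
\noindent\textit{Notation.} Inner products are linear in the first argument, and $\mathbb C_+$ is the open right half-plane. An isomorphism is a bounded operator with bounded inverse, and $L^{-*}:=(L^{-1})^*$. The trace norm is $\|\cdot\|_1$, and $a\otimes b$ is the operator $h\mapsto\langle h,b\rangle a$. The pair $(E,A)$ is \emph{regular} if $sE-A$ is boundedly invertible for some $s\in\mathbb C$. For a linear relation $M$, we write $\mul M:=\{g:(0,g)\in M\}$.

\section{Multipliers and the Residual Estimate}\label{sec-mult}

An operator $B$ is \emph{maximally dissipative} if it generates a contraction semigroup. Equivalently, $B$ is closed and densely defined, and both $B$ and $B^*$ are dissipative. In that case $\ker B=\ker B^*$, and $LBL^*$ is maximally dissipative for every isomorphism $L$.

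\begin{defn}
A \emph{dissipative Hamiltonian form} of $(E,A)$ is a factorization $A=BQ$ in which $B$ is maximally dissipative and $Q$ is an isomorphism with $Q^*E=EQ\geq0$. Its energy is $\langle Ex,Qx\rangle$. The form is \emph{energy-preserving} if $Q^*E=E$.
\end{defn}

The condition $Q^*E=E$ is equivalent to $P_1Q=P_1$. An energy-preserving form is thus a substitution $y=Qx$ that changes only the algebraic variables and turns \eqref{dae} into $\frac{d}{dt}Ey=By$. We first drop the requirement that $Q$ be invertible.

\begin{defn}
An operator $Q\in\cL(\cX)$ is a \emph{multiplier} for $A$ if
\[
P_1Q=P_1\qquad\text{and}\qquad \Re\langle Ax,Qx\rangle\leq0\quad\text{for all }x\in D(A).
\]
We denote by $\kappa(A)$ the least $\kappa\geq0$ for which \eqref{res} holds, and set $\kappa(A)=\infty$ if there is none. Multipliers for $A^*$ and the constant $\kappa(A^*)$ are defined with the same projections $P_1,P_2$.
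\end{defn}

\begin{lemma}\label{maximal}
Let $Q$ be an invertible multiplier for $A$, and let $sE-A$ be boundedly invertible for some $s\in\mathbb C_+$. Then $A=(AQ^{-1})Q$ is an energy-preserving dissipative Hamiltonian form.
\end{lemma}

\begin{proof}
We argue as in \cite[Lemma 12]{MZ}. The operator $B:=AQ^{-1}$ is dissipative. Since $EQ^{-1}=E$, the dissipative operator $B-sE=(A-sE)Q^{-1}$ is boundedly invertible. Its resolvent set therefore contains small positive numbers, so it is maximally dissipative. Hence $B$ generates a $C_0$-semigroup, and this semigroup is contractive because $B$ is dissipative.
\end{proof}

The next result is the version of Finsler's lemma that we need. It requires neither continuity nor closed range of the maps involved.

\begin{proposition}\label{finsler}
Let $q$ be a Hermitian form on a complex vector space $V$, and let $F_i:V\to Y_i$, $i=1,2$, be linear maps into Hilbert spaces. The following are equivalent.
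\begin{enumerate}
\item $q(v,v)\leq\|F_1v\|\,\|F_2v\|$ for all $v\in V$.
\item There is a contraction $K\in\cL(Y_2,Y_1)$ with $q(v,v)\leq\Re\langle KF_2v,F_1v\rangle$ for all $v\in V$.
\end{enumerate}
\end{proposition}

\begin{proof}
The second statement clearly implies the first. Assume the first. We claim that every finite family $v_1,\dots,v_n\in V$ satisfies
\begin{equation}\label{trace}
\sum_j q(v_j,v_j)\leq\Big\|\sum_jF_2v_j\otimes F_1v_j\Big\|_1 .
\end{equation}
Let $T:\mathbb C^n\to V$ map the $j$th unit vector to $v_j$, and put $f_i:=F_iT$, $\alpha:=f_1^*f_1$ and $\beta:=f_2^*f_2$. The right side of \eqref{trace} equals
\[
\|f_2f_1^*\|_1=\tr(\alpha^{1/2}\beta\alpha^{1/2})^{1/2}.
\]
For $\varepsilon>0$, let $\alpha_\varepsilon:=\alpha+\varepsilon I$, $\beta_\varepsilon:=\beta+\varepsilon I$ and
\[
M:=\alpha_\varepsilon^{-1/2}\big(\alpha_\varepsilon^{1/2}\beta_\varepsilon\alpha_\varepsilon^{1/2}\big)^{1/2}\alpha_\varepsilon^{-1/2}.
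\]
Then $M>0$ and $M\alpha_\varepsilon M=\beta_\varepsilon$. Choose an orthonormal basis with $Mu_j=m_ju_j$, so that $\langle\beta_\varepsilon u_j,u_j\rangle=m_j^2\langle\alpha_\varepsilon u_j,u_j\rangle$. The trace of a form on $\mathbb C^n$ does not depend on the orthonormal basis. Hence
\begin{align*}
\sum_jq(v_j,v_j)=\sum_jq(Tu_j,Tu_j)
&\leq\sum_j\langle\alpha_\varepsilon u_j,u_j\rangle^{1/2}\langle\beta_\varepsilon u_j,u_j\rangle^{1/2}\\
&=\tr(\alpha_\varepsilon M)=\tr\big(\alpha_\varepsilon^{1/2}\beta_\varepsilon\alpha_\varepsilon^{1/2}\big)^{1/2}.
\end{align*}
Letting $\varepsilon\to0$ proves \eqref{trace}.

For a trace class operator $\tau:Y_1\to Y_2$, define
\[
\pi(\tau):=\inf\Big\{\Big\|\tau+\sum_jF_2v_j\otimes F_1v_j\Big\|_1-\sum_jq(v_j,v_j)\Big\},
\]
where the infimum is over all finite families, including the empty one. By \eqref{trace}, $-\|\tau\|_1\leq\pi(\tau)\leq\|\tau\|_1$. Joining families shows that $\pi$ is subadditive, and rescaling them shows that it is positively homogeneous. The Hahn--Banach theorem gives a real-linear functional $\ell\leq\pi$. It has norm at most one, so $\ell(\tau)=\Re\tr(K\tau)$ for a contraction $K\in\cL(Y_2,Y_1)$. Finally,
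\[
-\Re\langle KF_2v,F_1v\rangle=\ell(-F_2v\otimes F_1v)\leq\pi(-F_2v\otimes F_1v)\leq-q(v,v).\qedhere
\]
\end{proof}

\begin{rem}
The basis $(u_j)$ is the one used by Fuchs and Caves \cite{FC} to compute the fidelity of two density matrices. The combination of a rank-one decomposition with a separation argument follows the pattern of Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}.
\end{rem}

\begin{theorem}\label{mult}
The operator $A$ has a multiplier if and only if $\kappa(A)<\infty$. In that case,
\[
\kappa(A)=\min\{\|I-Q\|:Q\text{ is a multiplier for }A\}.
\]
\end{theorem}

\begin{proof}
If $Q$ is a multiplier, then $I-Q$ maps into $\cX_2$, and
\[
\Re\langle Ax,x\rangle\leq\Re\langle P_2Ax,(I-Q)x\rangle\leq\|I-Q\|\,\|x\|\,\|P_2Ax\|.
\]
Conversely, let $\kappa:=\kappa(A)<\infty$. Apply Proposition~\ref{finsler} with $V=D(A)$, $q(x,x)=\Re\langle Ax,x\rangle$, $F_1=P_2A$ and $F_2=\kappa I$. This gives a contraction $K:\cX\to\cX_2$ such that $\Re\langle Ax,x\rangle\leq\kappa\Re\langle Ax,Kx\rangle$. Thus $I-\kappa K$ is a multiplier.
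\end{proof}

\begin{rem}
The constant $\kappa(A)$ measures the robustness of the dissipativity hypothesis in \cite{ABJM}. It is the least $\kappa$ such that, for every $\Delta\in\cL(\cX,\cX_2)$,
\[
\Re\langle Ax,x\rangle\leq\kappa\|\Delta\|\,\|x\|^2\qquad\text{whenever }P_2Ax=\Delta x.
\]
Indeed, each nonzero $x\in D(A)$ satisfies this perturbed constraint for a $\Delta$ of rank at most one and norm $\|P_2Ax\|/\|x\|$. The hypothesis in \cite{ABJM} is the case $\Delta=0$.
\end{rem}

\section{Existence of Dissipative Hamiltonian Forms}\label{sec-main}

A multiplier need not be invertible, and dissipativity need not be maximal. We address both points by using $A^*$ and by enlarging the algebraic part of the system.

An \emph{auxiliary operator} is an injective, nonnegative, self-adjoint operator $N$ on a separable Hilbert space $W$. Appending the equation $0=-Nw$ to \eqref{dae} gives the pair
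\[
(E_N,A_N):=(E\oplus0,\;A\oplus(-N))\qquad\text{on }\cX\oplus W.
\]
Its solutions are the functions $(x,0)$, where $x$ solves \eqref{dae}, and its energy is that of \eqref{dae}. We write
\[
\cK:=\cX_2\cap\ker A,\qquad \cK_*:=\cX_2\cap\ker A^*.
\]
These spaces consist of the variables that occur in no equation and of the equations that read $0=0$, respectively.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item $\kappa(A)<\infty$, $\kappa(A^*)<\infty$, and $\dim\cK=\dim\cK_*$.
\item For some auxiliary operator $N$, the pair $(E_N,A_N)$ has an energy-preserving dissipative Hamiltonian form.
\item The pair $(E_N,A_N)$ has an energy-preserving dissipative Hamiltonian form for $N=-\frac{d^2}{d\xi^2}$ on $L^2(\mathbb R)$.
\end{enumerate}
If $(E,A)$ is regular, then $\cK=\cK_*=\{0\}$, and the equivalence also holds with $N=I-\frac{d^2}{d\xi^2}$ in the third statement. For this choice, $(E_N,A_N)$ is regular.
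\end{theorem}

We use Phillips' extension theorem for dual pairs \cite{Phillips} in the following form.

\begin{lemma}\label{phillips}
Let $S$ and $S_*$ be dissipative linear relations in a Hilbert space $\cH$ such that
\begin{equation}\label{pairing}
\langle f',g\rangle=\langle f,g'\rangle
\end{equation}
for all $(f,f')\in S$ and $(g,g')\in S_*$. Then there is a closed linear relation $M\supseteq S$ with the following properties.
\begin{enumerate}
\item Equation \eqref{pairing} holds for all $(f,f')\in M$ and $(g,g')\in S_*$.
\item $\ker M=(\ran M)^\perp$ and $\mul M=(\dom M)^\perp$.
\item The part of $M$ in $\overline{\dom M}\times\overline{\dom M}$ is the graph of a maximally dissipative operator on $\overline{\dom M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $\Theta_0(f-f'):=f+f'$ on $S$ and $\Theta_*(g-g'):=g+g'$ on $S_*$ are contractions defined on subspaces of $\cH$. By \eqref{pairing}, they satisfy $\langle\Theta_0h,k\rangle=\langle h,\Theta_*k\rangle$. Parrott's theorem \cite{Parrott} states that such a pair admits a contraction $\Theta\in\cL(\cH)$ with $\Theta\supseteq\Theta_0$ and $\Theta^*\supseteq\Theta_*$. Put
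\[
M:=\{((\Theta+I)h,(\Theta-I)h):h\in\cH\}.
\]
This relation is closed and contains $S$. Every element of $S_*$ has the form $((\Theta^*+I)k,(\Theta^*-I)k)$, which gives the first property. The second follows from $\ker(\Theta\mp I)=\ker(\Theta^*\mp I)$. In particular, $\overline{\dom M}$ reduces $\Theta$, and $\Theta+I$ is injective on this subspace. The third property is then the usual correspondence between contractions and maximally dissipative operators under the Cayley transform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The third statement implies the second. Assume the second, and write $A_N=B\widehat Q$. Then $\widehat Q$ is a multiplier for $A_N$. Since $A_N^*=\widehat Q^*B^*$, we have $\langle A_N^*z,\widehat Q^{-1}z\rangle=\langle B^*z,z\rangle$, so $\widehat Q^{-1}$ is a multiplier for $A_N^*$. By Theorem~\ref{mult}, both $A_N$ and $A_N^*$ satisfy a residual estimate. Restricting to vectors $(x,0)$ shows that $\kappa(A)$ and $\kappa(A^*)$ are finite. Moreover, $\widehat Q$ maps $\ker E_N$ onto itself and maps $\ker A_N$ onto $\ker B=\ker B^*=\ker A_N^*$. As $N$ is injective, $\widehat Q$ maps $\cK\oplus\{0\}$ onto $\cK_*\oplus\{0\}$. This proves the first statement.

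We now assume the first statement. Steps 1--4 prove the second, and Steps 5 and 6 prove the remaining assertions.

\smallskip
\emph{Step 1: reduction to $\cK=\cK_*=\{0\}$.} This step is skipped if both spaces are already trivial. If $\dim\cX_2<\infty$, then $\cK$ and $\cK_*$ have the same codimension in $\cX_2$. Otherwise we arrange this by first appending the equation $0=-w$ on $\ell^2$, which keeps both residual constants finite.

There is then a unitary $U$ that is the identity on $\cX_1$ and maps $\cK_*$ onto $\cK$. If $Q$ and $Q_*$ are multipliers for $A$ and $A^*$, then $QU$ and $U^*Q_*$ are multipliers for $AU$ and $(AU)^*$. Furthermore,
\[
\cX_2\cap\ker AU=\cK_*=\cX_2\cap\ker(AU)^*.
\]
Thus $E=E'\oplus0$ and $AU=A'\oplus0$ on $\cK_*^\perp\oplus\cK_*$. The pair $(E',A')$ has finite residual constants, and both of its common kernels are trivial. An energy-preserving form of $(E'_N,A'_N)$ gives one of $(E_N,A_N)$: add the summands $B=0$ and $Q=I$ on $\cK_*$, and undo the substitution $U$. We may therefore assume that $\cK=\cK_*=\{0\}$.

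\smallskip
\emph{Step 2: an isomorphism built from two multipliers.} By Theorem~\ref{mult}, there are multipliers $Q$ for $A$ and $Q_*$ for $A^*$. On $\cH:=\cX\oplus\cX_2$, define $\bQ(x,u):=(y,v)$ by
\begin{equation}\label{whitehead}
y=Qx-u,\qquad v=x-Q_*y.
\end{equation}
Since $P_1y=P_1x$, we have $v\in\cX_2$. The operator $\bQ$ is an isomorphism of $\cH$, with inverse given by
\begin{equation}\label{whitehead-inv}
x=v+Q_*y,\qquad u=Qx-y.
\end{equation}
Consider the relations
\begin{align*}
S&:=\{(\bQ(x,0),\,(Ax,0)):x\in D(A)\},\\
S_*&:=\{((y,0),\,\bQ^{-*}(A^*y,0)):y\in D(A^*)\}.
\end{align*}
They are dissipative, because
\[
\langle(Ax,0),\bQ(x,0)\rangle=\langle Ax,Qx\rangle,\qquad
\langle(A^*y,0),\bQ^{-1}(y,0)\rangle=\langle A^*y,Q_*y\rangle.
\]
For these relations, \eqref{pairing} is the identity $\langle Ax,y\rangle=\langle x,A^*y\rangle$. Let $M$ be given by Lemma~\ref{phillips}.

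\smallskip
\emph{Step 3: the extension is decoupled.} Suppose that $(\bQ(x,u),(z,w))\in M$. The first property in Lemma~\ref{phillips} gives $\langle z,y\rangle=\langle x,A^*y\rangle$ for all $y\in D(A^*)$. Since $A$ is closed, $x\in D(A)$ and $z=Ax$. As $S\subseteq M$, it follows that
\begin{equation}\label{split}
M=\{(\bQ(x,u),(Ax,w)):x\in D(A),\ (u,w)\in\Gamma\}
\end{equation}
for a closed relation $\Gamma$ in $\cX_2$.

Put $W_0:=\overline{\dom\Gamma}$ and $W:=\cX_2\ominus\mul\Gamma$. Let $\Gamma_0$ be the closed, densely defined operator from $W_0$ to $W$ with graph $\Gamma\cap(W_0\times W)$. Then
\[
\bQ(\cX\oplus W_0)=\overline{\dom M}=(\mul M)^\perp=\cX\oplus W.
\]
By the third property in Lemma~\ref{phillips}, there is a maximally dissipative operator $B$ on $\cX\oplus W$ with
\begin{equation}\label{factor}
A\oplus\Gamma_0=B\,\bQ|_{\cX\oplus W_0}.
\end{equation}

\smallskip
\emph{Step 4: the appended equation is nondegenerate.} If $\Gamma_0u=0$, then
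\[
\bQ(0,u)=(-u,Q_*u)\in\ker M=(\ran M)^\perp.
\]
Hence $u\perp\ran A$, and so $u\in\cK_*=\{0\}$. If $v\in W$ is orthogonal to $\ran\Gamma_0$, then $(0,v)\in(\ran M)^\perp=\ker M$. Since $\bQ^{-1}(0,v)=(v,Qv)$, equation \eqref{split} gives $Av=0$, and so $v\in\cK=\{0\}$.

Thus $\Gamma_0$ is injective and has dense range. Its polar decomposition gives $-\Gamma_0=NU_0$, with $U_0:W_0\to W$ unitary and $N$ an auxiliary operator on $W$. By \eqref{factor},
\[
A_N=B\widehat Q,\qquad \widehat Q(x,w):=\bQ(x,U_0^*w).
\]
The operator $\widehat Q$ is an isomorphism of $\cX\oplus W$. The form is energy-preserving because $P_1y=P_1x$ in \eqref{whitehead}. This proves the second statement.

\smallskip
\emph{Step 5: the regular case.} If $sE-A$ is boundedly invertible, then so is $\bar sE-A^*$, and hence $\cK=\cK_*=\{0\}$. We show that the operator $N$ from Step 4 is boundedly invertible.

Otherwise there are unit vectors $v_n\in D(N)$ with $Nv_n\to0$. Put $h_n:=(0,v_n)$ and $R:=(I-B)^{-1}$. Then $B^*h_n=\widehat Q^{-*}(0,-Nv_n)\to0$, and so $R^*h_n-h_n=R^*B^*h_n\to0$. Since $R$ is a contraction,
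\[
\|Rh_n-h_n\|^2\leq2-2\Re\langle h_n,R^*h_n\rangle\to0.
\]
Consequently, $BRh_n=Rh_n-h_n\to0$. Let $x_n$ be the first component of $\widehat Q^{-1}Rh_n$. Then $Ax_n\to0$. By \eqref{whitehead-inv}, the first component of $\widehat Q^{-1}h_n$ is $v_n\in\cX_2$, so $x_n-v_n\to0$. Therefore $\|x_n\|\to1$ and $(sE-A)x_n\to0$, which is a contradiction.

\smallskip
\emph{Step 6: a universal auxiliary operator.} Let $N_0:=-\frac{d^2}{d\xi^2}$ on $L^2(\mathbb R)$. If the second statement holds for $N$, it also holds for $N_1:=N\oplus N_0$.

Let $\phi(t):=2^{\lfloor\log_2t\rfloor}$ for $t>0$. Both $N_0$ and $N_1$ are injective, and their spectral subspaces for each interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, are separable and infinite-dimensional. Hence $\phi(N_0)$ and $\phi(N_1)$ are unitarily equivalent. Since $1\leq t/\phi(t)<2$, there are isomorphisms $L_1,L_2$ with $N_0=L_1N_1L_2$. Write $A_{N_1}=B_1Q_1$ in energy-preserving form, and put $\mathbf L_i:=I\oplus L_i$. Then
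\[
A_{N_0}=(\mathbf L_1B_1\mathbf L_1^*)(\mathbf L_1^{-*}Q_1\mathbf L_2)
\]
is an energy-preserving form, which proves the third statement.

In the regular case, Step 5 allows us to rescale $N$ so that $N\geq I$. The same argument then applies to $N_0=I-\frac{d^2}{d\xi^2}$, using only the intervals with $j\geq0$. This operator is boundedly invertible, so $(E_{N_0},A_{N_0})$ is regular.
\end{proof}

\begin{rem}
For $\cX_2=\{0\}$, the first statement of Theorem~\ref{main} says that $A$ and $A^*$ are dissipative, which is the Lumer--Phillips criterion. For $E=0$, both residual estimates are automatic. The remaining condition $\dim\ker A=\dim\ker A^*$ is then the one under which $A$ has a polar decomposition with a unitary factor.

Formula \eqref{whitehead} is the block factorization familiar from Whitehead's lemma. A similar scheme is used in $H^\infty$ synthesis \cite{GA}, where solutions of a primal and a dual inequality are placed in the corners of a larger matrix and of its inverse.
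\end{rem}

\subsection{Systems That Need No Auxiliary Equation}

Recall from \cite{SF} that $A$ is \emph{$E$-radial} if $sE-A$ is boundedly invertible for all $s>0$ and there is a constant $c$ with
\[
\big\|((sE-A)^{-1}E)^n\big\|\leq cs^{-n},\qquad
\big\|(E(sE-A)^{-1})^n\big\|\leq cs^{-n},\qquad s>0,\ n\in\mathbb N.
\]
In the first two cases below, the residual estimates are consequences of dissipativity on $D$.

\begin{theorem}\label{noaux}
The pair $(E,A)$ itself has an energy-preserving dissipative Hamiltonian form in each of the following cases.
\begin{enumerate}
\item $A|_D$ is dissipative and $A$ is $E$-radial.
\item $A|_D$ is dissipative, $A$ is bounded, and $sE-A$ is invertible for some $s\in\mathbb C_+$.
\item $\dim\cX_2<\infty$ and the first statement of Theorem~\ref{main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We use the Weierstra\ss{} decomposition of an $E$-radial system \cite{SF,JM}; see also \cite[Theorem 13]{ABJM}. It provides bounded projections $\Pi,\Pi'$ on $\cX$ such that
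\[
\ker\Pi=\cX_2,\qquad \ran\Pi'=\cX_1,\qquad \Pi D(A)\subseteq D(A),\qquad A\Pi=\Pi'A\ \text{ on }D(A).
\]
The restriction $A_0$ of $A$, acting from $\cX_2$ to $\ker\Pi'$, is closed, densely defined and boundedly invertible. Write $A_0=U|A_0|$ with $U:\cX_2\to\ker\Pi'$ unitary, and define
\[
Q:=\Pi'^*\Pi-(I-\Pi')^*U(I-\Pi).
\]
For $z\in\cX_1$, we have $\langle z,Qx\rangle=\langle z,\Pi x\rangle=\langle z,x\rangle$. Hence $P_1Q=P_1$. For $x\in D(A)$ and $x_0:=(I-\Pi)x$, we have $\Pi x\in D$ and
\[
\Re\langle Ax,Qx\rangle=\Re\langle A\Pi x,\Pi x\rangle-\langle|A_0|x_0,x_0\rangle\leq0.
\]
Thus $Q$ is a multiplier.

The operator $(I-\Pi')^*$ maps $\ker\Pi'$ isomorphically onto $(\ran\Pi')^\perp=\cX_2$. Hence $Q|_{\cX_2}=-(I-\Pi')^*U$ is an isomorphism of $\cX_2$. Since $Q$ is block triangular on $\cX_1\oplus\cX_2$, it is invertible, and Lemma~\ref{maximal} applies.

\smallskip
2. The operator $P_2A=-P_2(sE-A)$ maps $\cX$ onto $\cX_2$ and has kernel $D$. Write $x=d+x'$ with $d\in D$ and $x'\perp D$. Then $\|x'\|\leq c\|P_2Ax\|$ with $c$ independent of $x$, and
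\[
\Re\langle Ax,x\rangle\leq\Re\langle Ad,d\rangle+2\|A\|\,\|x\|\,\|x'\|\leq2c\|A\|\,\|x\|\,\|P_2Ax\|.
\]
Theorem~\ref{mult} gives a multiplier $Q_0$. Then $Q:=Q_0-P_2A$ is also a multiplier, and $T:=Q^*(sE-A)$ satisfies
\[
\Re\langle Tx,x\rangle\geq\|P_2Ax\|^2,\qquad (sE-A)x=Tx+(Q^*-I)P_2Ax.
\]
If unit vectors $x_n$ satisfied $Tx_n\to0$, these relations would give $(sE-A)x_n\to0$, which is impossible. So $T$ is bounded below. Since $-T$ is bounded and dissipative, $\ker T^*=\ker T=\{0\}$, and $T$ is invertible. Therefore $Q^*=T(sE-A)^{-1}$ is invertible, and Lemma~\ref{maximal} applies.

\smallskip
3. Steps 1--4 of the proof of Theorem~\ref{main} give $A_N=B\widehat Q$ with $\dim W<\infty$. For small $\varepsilon>0$, the operator $\widehat Q_\varepsilon:=\widehat Q+\varepsilon(0\oplus I)$ is invertible, and
\[
\widehat Q_\varepsilon^*A_N=\widehat Q^*B\widehat Q-\varepsilon(0\oplus N)
\]
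is maximally dissipative. So $\widehat Q_\varepsilon$ also gives an energy-preserving form.

Let $Q_{ij}$ be the blocks of $\widehat Q_\varepsilon$ on $\cX\oplus W$. Testing with $(0,w)$ gives $\Re\langle Nw,Q_{22}w\rangle\geq\varepsilon\langle Nw,w\rangle$, so $Q_{22}$ is invertible. The Schur complement $Q:=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ is therefore invertible, and $Q^{-1}$ is the upper left block of $\widehat Q_\varepsilon^{-1}$. The identity
\[
\widehat Q_\varepsilon(x,-Q_{22}^{-1}Q_{21}x)=(Qx,0)
\]
shows that $Q$ is a multiplier for $A$. Since $\widehat Q_\varepsilon^{-1}$ is a multiplier for $A_N^*$, its block $Q^{-1}$ is a multiplier for $A^*$. Hence $AQ^{-1}$ and its adjoint $Q^{-*}A^*$ are both dissipative.
\end{proof}

\section{Coupled Systems}\label{sec-coupled}

Let $\cX=Z\oplus Y$ and $E=I\oplus0$. We now also allow the energy to change. If $A=BQ$ is any dissipative Hamiltonian form, then $Q^*E$ is nonnegative, has kernel $Y$, and is bounded below on $Z$. Thus $Q^*E=EQ=H\oplus0$ with $H$ coercive on $Z$. With $\mathbf H:=H\oplus I$, the factorization
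\[
A=(B\mathbf H)(\mathbf H^{-1}Q)
\]
is an energy-preserving form for the equivalent inner product $\langle\mathbf H\,\cdot,\cdot\rangle$. The argument is reversible. Changing the energy therefore amounts to changing the inner product on $Z$.

Let $A_r$ generate a contraction semigroup $(T(t))_{t\geq0}$ on $Z$, and let $A_a:D(A_r)\to Y$ be bounded for the graph norm. Let $F\in\cL(Y,Z)$, and let $G$ be an isomorphism of $Y$. Consider
\begin{equation}\label{coupled}
\begin{aligned}
\frac{d}{dt}p&=A_rp+F(A_ap-y),\\
0&=G(A_ap-y),
\end{aligned}
\qquad\qquad D(A)=D(A_r)\times Y.
\end{equation}
Every such system is regular and satisfies the hypotheses of \cite[Theorem 3]{ABJM}. Its reduced operator is $A_r$, and $A_a$ reconstructs the algebraic variable. In \cite[Proposition 17]{ABJM}, $A_a$ is assumed to be bounded on $Z$, and the authors ask in their conclusion whether that assumption can be weakened. For \eqref{coupled}, the next theorem shows that it cannot be weakened for $E$-radiality on $\cX$, and it gives the exact weakenings for a dissipative Hamiltonian form.

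A graph-bounded operator $C:D(A_r)\to Y$ is \emph{infinite-time admissible} if there is a constant $c$ with
\[
\int_0^\infty\|CT(t)p\|^2\,dt\leq c\|p\|^2,\qquad p\in D(A_r).
\]
For exponentially stable semigroups, this is the usual admissibility of an observation operator \cite{TW}.

\begin{theorem}\label{trichotomy}
The following hold for system \eqref{coupled}.
\begin{enumerate}
\item $A$ is $E$-radial if and only if $A_a$ extends to an operator in $\cL(Z,Y)$.
\item $(E,A)$ has an energy-preserving dissipative Hamiltonian form if and only if there is a constant $c$ with
\begin{equation}\label{controlled}
\|A_ap\|^2\leq c\big(\|p\|^2-\Re\langle A_rp,p\rangle\big),\qquad p\in D(A_r).
\end{equation}
\item $(E,A)$ has a dissipative Hamiltonian form with some energy if and only if $A_a=C_0+C_1$ with $C_0\in\cL(Z,Y)$ and $C_1$ infinite-time admissible. If $(T(t))_{t\geq0}$ is exponentially stable, this holds if and only if $A_a$ is admissible.
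\end{enumerate}
The conditions in the last two statements remain necessary if an auxiliary equation is appended.
\end{theorem}

\begin{proof}
We have $A=LA'$, where
\[
A'(p,y):=(A_rp,A_ap-y),\qquad L:=\begin{bmatrix}I&F\\0&G\end{bmatrix},\qquad LE=E.
\]
A form $A'=BQ$ gives the form $A=(LBL^*)(L^{-*}Q)$ with the same energy, and conversely. The same is true after an auxiliary equation is appended. The operators $(sE-A)^{-1}E$ and $(sE-A')^{-1}E$ coincide, while $E(sE-A)^{-1}$ and $E(sE-A')^{-1}$ are similar through $L$. We may thus assume that $A=A'$. With $R_s:=(sI-A_r)^{-1}$,
\begin{equation}\label{resolvent}
(sE-A)^{-1}(f,g)=(R_sf,\;A_aR_sf+g),\qquad s\in\mathbb C_+.
\end{equation}

1. By \eqref{resolvent}, the two powers in the definition of $E$-radiality map $(f,g)$ to $(R_s^nf,A_aR_s^nf)$ and to $(R_s^nf,0)$. Boundedness of $A_a$ is therefore sufficient. Conversely, $E$-radiality gives $\|sA_aR_sf\|\leq c\|f\|$ for $s>0$. For $f\in D(A_r)$, we have $sR_sf\to f$ in the graph norm as $s\to\infty$. Hence $\|A_af\|\leq c\|f\|$.

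\smallskip
2. Assume \eqref{controlled}, and put $d(p):=-\Re\langle A_rp,p\rangle$. Let $j$ be the canonical map from $D(A_r)$ into its Hausdorff completion $Z_d$ for the seminorm $d^{1/2}$. The map $(p,jp)\mapsto A_ap$ is bounded on a subspace of $Z\oplus Z_d$, so it has a bounded extension to $Z\oplus Z_d$. This gives
\begin{equation}\label{decomp}
A_a=C_0+C_1,\qquad C_0\in\cL(Z,Y),\qquad \|C_1p\|^2\leq c\,d(p).
\end{equation}
Define the isomorphism $Q(p,y):=(p,\varepsilon(y-C_0p))$, where $\varepsilon>0$ and $\varepsilon c\leq4$. For $x=(p,y)\in D(A)$ and $\eta:=y-C_0p$,
\[
\Re\langle Ax,Qx\rangle=-d(p)+\varepsilon\Re\langle C_1p-\eta,\eta\rangle\leq-d(p)+\frac\varepsilon4\|C_1p\|^2\leq0.
\]
Lemma~\ref{maximal} now gives the required form.

Conversely, suppose that an energy-preserving form exists, with or without an auxiliary equation. Then $\kappa:=\kappa(A^*)<\infty$ by Theorem~\ref{main}. Taking adjoints in \eqref{resolvent} gives
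\[
(E-A^*)^{-1}(f,g)=(r,g),\qquad r:=R_1^*f+(A_aR_1)^*g.
\]
Thus $A^*(r,g)=(r-f,-g)$, and the residual estimate for $A^*$ yields
\[
\|r\|^2-\Re\langle f,r\rangle-\|g\|^2\leq\kappa(\|r\|+\|g\|)\|g\|\leq\|r\|^2+\Big(\kappa+\frac{\kappa^2}{4}\Big)\|g\|^2.
\]
With $\gamma:=(1+\kappa/2)^2$, this becomes
\[
0\leq\Re\langle R_1f,f\rangle+\Re\langle A_aR_1f,g\rangle+\gamma\|g\|^2.
\]
Choosing $f=p-A_rp$ and $g=-A_ap/(2\gamma)$ gives \eqref{controlled} with $c=4\gamma$.

\smallskip
3. Suppose that a form with energy operator $H\oplus0$ exists, with or without an auxiliary equation. Equip $Z$ with the inner product $\langle H\cdot,\cdot\rangle$. The form is then energy-preserving. In particular, $A|_D$ is dissipative, so $(T(t))_{t\geq0}$ is contractive in the new norm. The second statement and \eqref{decomp} give $A_a=C_0+C_1$, with $C_0$ bounded and
\[
\|C_1p\|^2\leq-c\Re\langle HA_rp,p\rangle.
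\]
Integrating along $T(t)p$ gives $\int_0^\infty\|C_1T(t)p\|^2dt\leq\frac c2\langle Hp,p\rangle$.

Conversely, let $A_a=C_0+C_1$ be as in the statement. Define a bounded coercive operator $H$ by
\[
\langle Hp,p\rangle:=\|p\|^2+\int_0^\infty\|C_1T(t)p\|^2dt,\qquad p\in D(A_r).
\]
Differentiating along $T(t)p$ at $t=0$ gives
\[
2\Re\langle HA_rp,p\rangle=2\Re\langle A_rp,p\rangle-\|C_1p\|^2\leq-\|C_1p\|^2.
\]
Hence $A_r$ is dissipative and \eqref{controlled} holds for the inner product $\langle H\cdot,\cdot\rangle$. The second statement then gives the form. Finally, bounded operators are infinite-time admissible when the semigroup is exponentially stable, which proves the last assertion of the third statement.
\end{proof}

The three conditions in Theorem~\ref{trichotomy} are distinct, and all of them can fail.

\begin{example}
Let $Z=L^2(0,1)$ and $A_rp=-p'$, with $D(A_r)=\{p\in H^1(0,1):p(0)=0\}$. The semigroup vanishes for $t\geq1$, and $-\Re\langle A_rp,p\rangle=\frac12|p(1)|^2$.
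\begin{itemize}
\item For $A_ap=p$, the system is $E$-radial.
\item For $A_ap=p(1)$, it is not $E$-radial, but it has an energy-preserving form.
\item For $A_ap=p(1/2)$, estimate \eqref{controlled} fails on functions concentrated near $1/2$. However, $A_a$ is admissible, and there is a form with energy $\|p\|^2+\int_0^{1/2}|p|^2$.
\item For $A_ap=p'$, admissibility fails, and there is no form with any energy.
\end{itemize}
\end{example}

\begin{example}\label{ex-heat}
Let $A_d$ be the Dirichlet Laplacian on $Z=Y=L^2(0,1)$, and let
\[
A(p,y)=(A_dp+y,\;y-A_dp).
\]
This system is shown in \cite[Example 15]{ABJM} to be wellposed but not $E$-radial. It has the form \eqref{coupled} with $A_r=2A_d$, $A_a=A_d$ and $F=G=-I$. For normalized eigenfunctions with $A_de_k=-\mu_ke_k$,
\[
\int_0^\infty\|A_aT(t)e_k\|^2dt=\frac{\mu_k}{4}\to\infty.
\]
Hence there is no dissipative Hamiltonian form with any energy, even after an auxiliary equation is appended.

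On the other hand, $Q(p,y):=(p,-p)$ is a multiplier, since $\langle Ax,Qx\rangle=2\langle A_dp,p\rangle$. Thus $\kappa(A)<\infty$, while $\kappa(A^*)=\infty$ by Theorem~\ref{main}. This system and its adjoint show that neither residual estimate can be dropped from that theorem.
\end{example}

The last example shows that invertibility of the pencil in the second case of Theorem~\ref{noaux} cannot be replaced by the partial range condition of \cite{ABJM}.

\begin{example}\label{ex-irregular}
Let $Z=Y=\ell^2$, $K=\operatorname{diag}(1/n)$ and $\theta\geq0$. Define the bounded operator
\[
A(p,y)=(-p+K^\theta y,\;-Ky).
\]
The pencil is irregular because $K$ is not surjective. For every $\theta$, we have $D=\ell^2\times\{0\}$, and the hypotheses of \cite[Theorem 3]{ABJM} hold. The reduced operator is $-I$ and the reconstruction operator is $0$. If $\theta\geq1/2$, then $A$ itself is dissipative.

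If $\theta<1/2$, there is no dissipative Hamiltonian form with any energy, with or without an auxiliary equation. Indeed, suppose that $Q$ gives such a form, with energy operator $H\oplus0$. Testing dissipativity with $x=(p,y)$ and zero auxiliary variable gives
\[
\Re\langle-p+K^\theta y,Hp\rangle\leq\|Q\|\,\|x\|\,\|Ky\|.
\]
Take $y=e_n$ and $p=\delta n^{-\theta}H^{-1}e_n$, where $\delta:=1/(2\|H^{-1}\|)$. The left side is at least $\frac\delta2n^{-2\theta}$, and the right side is at most $2\|Q\|/n$. This is impossible for large $n$.
\end{example}

\section{Conclusion}

We characterized the DAEs \eqref{dae} that have an energy-preserving dissipative Hamiltonian form after one decoupled algebraic equation is appended. Apart from a dimension condition, which is automatic for regular pencils, the criterion consists of one scalar inequality for $A$ and one for $A^*$. The best constant in each inequality is the distance from the identity to the set of multipliers.

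For $E$-radial systems, and for bounded pencils that are invertible at a point of $\mathbb C_+$, dissipativity on the constrained domain is equivalent to full dissipativity after a change of the algebraic variables. Examples~\ref{ex-heat} and~\ref{ex-irregular} show that the class of systems in \cite{ABJM} is nevertheless strictly larger than the dissipative Hamiltonian class, whatever energy is chosen.

It remains open whether the auxiliary equation in Theorem~\ref{main} can always be omitted. Theorems~\ref{noaux} and~\ref{trichotomy} show that it can in the cases they cover. In general, one would need an invertible multiplier for $A$ whose inverse is a multiplier for $A^*$, and the residual estimates provide the two multipliers only separately.

\end{document}
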